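\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}

\title{Variable selection, matching and\\ the value of a second observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ independent variables whose distributions form a known list, given in an unknown order. This setting includes pivotal variable selection, matching, and the permutation invariant oracle of compound decision theory. For arbitrary distributions and any additive loss satisfying a relaxed triangle inequality, we prove that the minimax risk with $m$ observations per variable is at least a constant times the risk of the best separable rule with $2m$ observations. The constant depends only on the triangle inequality and is $1/8$ for the Hamming loss. The factor $2$ cannot be reduced. If the loss is also bounded, almost full recovery with $m$ observations implies almost full recovery by a separable rule with $\lceil(1+\gamma)m\rceil$ observations, for every fixed $\gamma>0$. No condition is imposed on the dimension, the likelihood ratios or the number of distinct distributions. Under the monotone likelihood ratio property, we also show that sorting is minimax to within factor 4 for the Hamming loss, with any number of levels.
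\end{abstract}

\section{Introduction}

Let $\{P_\theta,\theta\in\Theta\}$ be an arbitrary family of probability measures, and let $\theta_1,\dots,\theta_d$ be a known list of points of $\Theta$, with repetitions allowed. The unknown parameter is a rearrangement $\eta=(\eta_1,\dots,\eta_d)$ of the list. We observe independent $X_1,\dots,X_d$, where $X_a$ consists of $m\ge1$ i.i.d.\ observations from $P_{\eta_a}$. A {\it selector} is any, possibly randomized, estimator $\widehat\eta$ with values in $\Theta^d$. It is {\it separable} if $\widehat\eta_a$ depends on the data only through $X_a$.

The loss is $\sum_a\rho(\widehat\eta_a,\eta_a)$. Throughout the paper, $\rho\ge0$ is measurable and symmetric, $\rho(\theta,\theta)=0$, and for some $\kappa\ge1$,
\begin{equation}\label{tri}
\rho(\theta,\theta')\le\kappa\big(\rho(\theta,t)+\rho(t,\theta')\big),\qquad \theta,\theta',t\in\Theta .
\end{equation}
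Metrics satisfy \eqref{tri} with $\kappa=1$, and squared metrics with $\kappa=2$. By a {\it zero-one loss} we mean $\rho(\theta,\theta')=\1(c(\theta)\ne c(\theta'))$ for some map $c$. The identity map gives the Hamming loss.

We compare the minimax risk and the best separable risk,
\[
R(m)=\inf_{\widehat\eta}\max_\eta\E_\eta\sum_{a=1}^d\rho(\widehat\eta_a,\eta_a),
\qquad
\Psi(m)=d\,\inf_t\E\,\rho(t(X),\theta_I).
\]
Here $I$ is uniform on $\{1,\dots,d\}$ and $X\sim P_{\theta_I}^{\otimes m}$. Clearly, $R(m)\le\Psi(m)$. The quantity $\Psi$ comes from a Bayes problem for one variable, whereas $R$ involves a posterior distribution on $d!$ permutations. For zero-one losses we also consider the minimax probability of wrong recovery,
\[
p(m)=\inf_{\widehat\eta}\max_\eta\Pp_\eta\Big(\sum_a\rho(\widehat\eta_a,\eta_a)\ge1\Big).
\]
We call the list {\it $s$-sparse}, $1\le s\le d$, if $\theta_{s+1},\dots,\theta_d$ are equal to a common value $\theta_0$. Every list is $d$-sparse. Along a sequence of problems, {\it exact recovery} means that the risk tends to $0$, and {\it almost full recovery} means that it is $o(s)$.

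Three lines of work meet in this model.

A list with two distinct values gives the pivotal selection problem of Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST}. For this problem, Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT} showed that the scan selector is minimax to within factor 2. They also proved that the separable risk determines the order of the minimax risk, provided that the likelihood ratio is monotone and the risk exceeds a constant. They asked for a similar description in the zone of exact recovery.

For a general list, $R$ and $\Psi$ are the risks of the two oracles of Robbins' compound decision theory \cite{Rob}. In particular, $R$ bounds from below the risk at $(\theta_1,\dots,\theta_d)$ of every permutation equivariant procedure; see \cite{KPT} for a recent discussion. The comparison of these oracles goes back to Hannan and Robbins \cite{HR} and Hannan and Huang \cite{HH}, who showed that $\Psi-R=o(d)$ for a fixed finite family. Greenshtein and Ritov \cite{GR} obtained $\Psi-R=O(1)$ for the squared loss under moment conditions on the likelihood ratios. Sharper results follow from the analysis of permutation mixtures by Han and Niles-Weed \cite{HNW} and Liang and Han \cite{LH}. These bounds are additive, and they depend on the size of the family, for example on its $\chi^2$ capacity or on the range of the means.

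A list with $d$ distinct values gives a matching problem. Thresholds are known in several specific models, such as feature matching \cite{CD}, geometric matching \cite{KNW} and planted matching \cite{DWXY}. Dai, Cullina and Kiyavash \cite{DCK} compare optimal and row-by-row rules in two Gaussian models. In matching problems the family grows with $d$, and the two oracles can be far apart. Proposition \ref{prop:planted} below gives an example with $R(m)\le1/2$ and $\Psi(m)\ge d/16$.

We show that a comparison valid for all families becomes possible when the advantage of non-separable selectors is measured in observations. To our knowledge, no such comparison was available.

The paper is organized as follows. First, in Section \ref{sec:main} we prove that
\begin{equation}\label{main}
\frac{\Psi(2m)}{32\kappa}\le R(m)\le\Psi(m)
\end{equation}
for every family, every list and every $d$. Thus, up to a constant, the data on the other $d-1$ variables are worth no more than a second copy of one's own data. For zero-one losses, $\Psi(2m)$ is also controlled by $p(m)$ when $p(m)<1/2$. For bounded losses, we prove that an arbitrarily small proportion of additional observations suffices for almost full recovery. Hence separable selectors lose at most a factor $2$ at the threshold of exact recovery and, up to rounding, a factor $1+o(1)$ at the threshold of almost full recovery. In particular, \eqref{main} answers the question of \cite{BMNT} up to a doubling of the sample, and no bound in terms of $\Psi$ alone can do better in general. We also extend the near optimality of the scan selector to any number of ordered distributions.

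Second, we apply these results to matching in Section \ref{sec:matching}, and to group selection with unequal signals in Section \ref{sec:group}. The longer proofs are in the Appendix.

\section{Minimax and separable risks for an arbitrary list}\label{sec:main}

We start from the bound of \cite[Theorem 8]{BMNT}. It concerns two Lebesgue densities on the line with monotone likelihood ratio, and $2\le s\le(d+2)/3$ relevant variables. It states that, once the separable Hamming risk exceeds an absolute constant, the minimax risk is at least $1/20$ of the separable risk for the parameters $(d-1,s-1)$. No statement of this form holds for general lists.

\begin{proposition}\label{prop:planted}
Consider the Hamming loss. For all $d\ge2$ and $m\ge1$ there is a list such that
\[
R(m)\le\frac12,\qquad \frac{\Psi(m+l)}{d}\ge\frac1{16}(2d)^{-l/m}\quad\text{for all integers } l\ge0 .
\]
\end{proposition}

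The proof is given in the Appendix. In what follows, $f_i$ denotes the density of $P_{\theta_i}^{\otimes m}$ with respect to a common dominating measure $\mu$. Integrals are taken with respect to $\mu$ unless stated otherwise.

\subsection{The case $d=2$ and an exchange inequality}

For non-negative integrable functions $f,g$, set
\[
S(f,g)=\iint\min\{f(x)g(y),\,g(x)f(y)\}.
\]
Take $d=2$, $\theta_1\ne\theta_2$ and the Hamming loss. The problem is then to test $f_1\otimes f_2$ against $f_2\otimes f_1$, so that $R(m)=S(f_1,f_2)$. A separable rule with $2m$ observations tests $f_1\otimes f_1$ against $f_2\otimes f_2$. The second test is never the harder one.

\begin{lemma}\label{lem:fourier}
For all non-negative integrable $f,g$,
\[
\iint\min\{f(x)f(y),\,g(x)g(y)\}\le S(f,g).
\]
\end{lemma}

\begin{proof}
Both integrands vanish unless $x$ and $y$ belong to $\{fg>0\}$. On this set put $u=\frac12\log(f/g)$ and $d\nu=\sqrt{fg}\,d\mu$. The two sides are the integrals of $e^{-|u(x)+u(y)|}$ and of $e^{-|u(x)-u(y)|}$ with respect to $\nu\otimes\nu$. Let $\varphi(t)=\int e^{{\rm i}tu}d\nu$. Since $e^{-|\cdot|}$ is the characteristic function of the Cauchy law, the two sides equal
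\[
\int_{\mathbb R}\frac{{\rm Re}\,(\varphi(t)^2)}{\pi(1+t^2)}\,dt
\qquad\text{and}\qquad
\int_{\mathbb R}\frac{|\varphi(t)|^2}{\pi(1+t^2)}\,dt ,
\]
respectively.
\end{proof}

For $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$ we have equality: $R(m)=\Psi(2m)=2\Phi(-\Delta\sqrt{m/2})$, where $\Phi$ is the standard normal c.d.f. If $m'<2m$, then $\Psi(m')/R(m)\to\infty$ as $\Delta\to\infty$. So $2m$ cannot be replaced by a smaller number in \eqref{main}.

\subsection{Lower bound in the general case}

Fix a selector $\widehat\eta$. It is convenient to index the data by the entries of the list. Let $Y_i\sim f_i$, $i=1,\dots,d$, be independent. Present them to the selector in uniformly random order, and let $T_i$ be the estimate that it attaches to $Y_i$. Then $\sum_i\E\rho(T_i,\theta_i)$ is the average risk of $\widehat\eta$ over all rearrangements, and so it is at most the maximal risk.

For $r\ge0$, define
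\[
Z_i=\1(\rho(T_i,\theta_i)>r),\qquad N(r)=\sum_i\E Z_i,\qquad
\C_r=\big\{\{i,j\}:\rho(\theta_i,\theta_j)>2\kappa r\big\}.
\]
We say that the pairs in $\C_r$ are {\it in conflict}. Set
\[
e_i(x)=\E(Z_i\,|\,Y_i=x),\qquad e_{ij}(x,y)=\E(Z_i\,|\,Y_i=x,\,Y_j=y).
\]
These functions are defined for all $x,y$ by integrating out the remaining variables.

Because of the random ordering, the estimate attached to $x$ has the same law when $(Y_i,Y_j)=(x,y)$ as when $(Y_j,Y_i)=(x,y)$. By \eqref{tri}, no estimate has loss at most $r$ for both members of a pair in conflict. Therefore,
\begin{equation}\label{swap}
e_{ij}(x,y)+e_{ji}(x,y)\ge1\qquad\text{for all } x,y \text{ and all }\{i,j\}\in\C_r .
\end{equation}

For a collection $G=(G_1,\dots,G_d)$ of measurable sets, put $g_i=f_i\1_{G_i}$ and
\[
\Lambda_r(G)=2\sum_i\int_{G_i^c}f_i+\sum_{\{i,j\}\in\C_r}S(g_i,g_j).
\]
The first term is the cost of discarding some observations. The second counts the pairs that can still be exchanged. The next lemma bounds $\Lambda_r$ by the number of errors of an arbitrary selector.

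\begin{lemma}\label{lem:key}
If $G_i=\{x:e_i(x)\le1/4\}$, then $\Lambda_r(G)\le8N(r)$.
\end{lemma}

\begin{proof}
Fix $i$ and $x$. The variables $e_{ij}(x,Y_j)-e_i(x)$, $j\ne i$, are the first order terms in the Hoeffding decomposition \cite{Hoe} of $Z_i$ given $Y_i=x$. By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_{j\ne i}\int(e_{ij}(x,y)-e_i(x))^2f_j(y)\,\mu(dy)\le{\rm Var}(Z_i\,|\,Y_i=x)\le e_i(x).
\end{equation}
Let $\{i,j\}\in\C_r$ and $x\in G_i\cap G_j$. By \eqref{swap}, the numbers $a=e_{ij}(x,y)-e_i(x)$ and $b=e_{ji}(x,y)-e_j(x)$ satisfy $a+b\ge1/2$. Hence $8(a^2+b^2)\ge1$, and
\[
\min\{g_i(x)g_j(y),\,g_j(x)g_i(y)\}\le8g_i(x)f_j(y)\,a^2+8g_j(x)f_i(y)\,b^2 .
\]
This also holds for $x\notin G_i\cap G_j$, where the left side is zero. Integrating, summing over $\C_r$ and using \eqref{bessel}, we get
\[
\sum_{\C_r}S(g_i,g_j)\le8\sum_i\int_{G_i}e_if_i .
\]
It remains to add the inequalities $2\int_{G_i^c}f_i\le8\int_{G_i^c}e_if_i$.
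\end{proof}

The same quantity bounds from above the errors of separable rules with two samples. Let $I$ be uniform, let $X,X'$ be independent with density $f_I$ given $I$, and let $J$ be drawn from the posterior distribution of $I$ given $(X,X')$.

\begin{lemma}\label{lem:two}
For every $G$ we have $d\,\Pp(\{I,J\}\in\C_r)\le2\Lambda_r(G)$. Moreover, if $\widehat J$ is the smallest maximizer of $j\mapsto g_j(X)g_j(X')$, then $d\,\Pp(\{I,\widehat J\}\in\C_r)\le\Lambda_r(G)$.
\end{lemma}

\begin{proof}
Write $h_i=f_i(x)f_i(x')$ and $\bar h_i=g_i(x)g_i(x')$. The density of $(I,J,X,X')$ is $h_ih_j/(d\sum_kh_k)$, which is symmetric in $i,j$. The event $\{X\notin G_I\text{ or }X'\notin G_I\}$ has probability at most $\frac2d\sum_i\int_{G_i^c}f_i$, and the same is true with $J$ in place of $I$. Outside these two events the density is at most $\min(\bar h_i,\bar h_j)/d$. Summing over the ordered pairs in conflict and applying Lemma \ref{lem:fourier} gives the first bound.

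For the second bound, only the event involving $I$ has to be removed. A pair $\{i,j\}$ then contributes at most
\[
\iint_{\{\widehat J=j\}}\bar h_i+\iint_{\{\widehat J=i\}}\bar h_j\le\iint\min(\bar h_i,\bar h_j)\le S(g_i,g_j).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
For any family, any list, any $m\ge1$ and any loss satisfying \eqref{tri},
\[
\Psi(2m)\le d\,\E\rho(\theta_I,\theta_J)\le32\kappa\,R(m).
\]
For zero-one losses,
\[
\Psi(2m)/8\le R(m)\le\Psi(m).
\]
\end{theorem}

\begin{proof}
The estimate $\theta_J$ defines a separable rule based on $2m$ observations, which gives the first inequality. By Lemmas \ref{lem:key} and \ref{lem:two}, for every selector and every $r\ge0$,
\[
d\,\Pp\big(\rho(\theta_I,\theta_J)>2\kappa r\big)\le16\sum_i\Pp\big(\rho(T_i,\theta_i)>r\big).
\]
Integrating over $r$ and taking the infimum over selectors proves the second inequality. For zero-one losses, take $r=0$ and use $\widehat J$ instead of $J$.
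\end{proof}

Some condition like \eqref{tri} is needed. Let $d=3$, $m=1$, and suppose that an observation reveals its parameter with probability $1-u$ and is erased otherwise. Let an action be a pair of values, with loss $1$ if the pair misses the true value. Then $R(1)\le3u^3$, while $\Psi(2)=u^2$.

\subsection{Probability of wrong recovery}

For zero-one losses we have $p(m)\le R(m)$, and $p(m)$ does not take into account how many errors are made. Nevertheless, it also controls the expected number of errors of the separable rule.

\begin{theorem}\label{th:pwr}
For any family, any list and any zero-one loss, if $p(m)<1/2$ then
\[
\Psi(2m)\le\frac{72\,p(m)}{(1-2p(m))^2}.
\]
\end{theorem}

\begin{proof}
Take $r=0$, and a selector for which $Z=\max_iZ_i$ has mean $p<1/2$. Put $t=(1-2p)/6$. Define the first two orders of the Hoeffding decomposition of $Z$ by
\[
\E(Z|Y_i=x)=p+a_i(x),\qquad \E(Z|Y_i=x,Y_j=y)=p+a_i(x)+a_j(y)+b_{ij}(x,y).
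\]
By orthogonality, $\sum_i\E a_i(Y_i)^2+\sum_{i<j}\E b_{ij}(Y_i,Y_j)^2\le p$. Let $G_i=\{a_i\le t\}$. Then $\int_{G_i^c}f_i\le t^{-2}\,\E a_i(Y_i)^2$.

Let $\{i,j\}\in\C_0$ and $x,y\in G_i\cap G_j$. Since $Z\ge\max(Z_i,Z_j)$, inequality \eqref{swap} gives
\[
b_{ij}(x,y)+b_{ij}(y,x)\ge1-2p-4t=2t .
\]
Hence, for all $x,y$,
\[
2t^2\min\{g_i(x)g_j(y),g_j(x)g_i(y)\}\le f_i(x)f_j(y)b_{ij}(x,y)^2+f_i(y)f_j(x)b_{ij}(y,x)^2 .
\]
It follows that $S(g_i,g_j)\le t^{-2}\,\E b_{ij}(Y_i,Y_j)^2$. Thus $\Lambda_0(G)\le2p/t^2=72p/(1-2p)^2$, which is increasing in $p$. The second bound of Lemma \ref{lem:two} completes the proof.
\end{proof}

\subsection{Almost full recovery}

If only a vanishing proportion of errors is required, far fewer than $m$ additional observations suffice.

\begin{theorem}\label{th:almost}
Let the loss satisfy \eqref{tri} and $\rho\le1$. For any family, any $s$-sparse list with $1\le s\le d$, and any integers $1\le l\le m$,
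\[
\frac{\Psi(m+l)}{s}\le19\kappa\Big(\frac{R(m)}{s}\Big)^{l/(21m)} .
\]
\end{theorem}

By Proposition \ref{prop:planted}, the exponent cannot exceed $l/m$. So its order is correct, although we do not know the best numerical factor.

Exchanges of two variables do not suffice to prove Theorem \ref{th:almost}, since the errors of the optimal selector may come from long cycles. The new ingredient is Lemma \ref{lem:decoy} in the Appendix. It shows that, if some selector is accurate, then entries of the list with small individual posterior probability rarely take part in a conflict. The other entries are few, and the $l$ additional observations separate them.

\begin{corollary}\label{cor:thresholds}
Consider an arbitrary sequence of families, $s$-sparse lists and sample sizes $m$.

(i) For zero-one losses, if some selector based on $m$ observations per variable has vanishing probability of wrong recovery, then a separable selector based on $2m$ observations achieves exact recovery.

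(ii) For losses with $\rho\le1$ and bounded $\kappa$, if some selector based on $m$ observations achieves almost full recovery, then so does a separable selector based on $\lceil(1+\gamma)m\rceil$ observations, for every fixed $\gamma>0$.
\end{corollary}

The factor $2$ in (i) is attained. Take $d/2$ copies of the pair $\mathcal N(0,1)$, $\mathcal N(\Delta,1)$, and let each observation also display the number of its copy. Then $R(m)=\Psi(2m)=d\,\Phi(-\Delta\sqrt{m/2})$. The threshold of exact recovery is $m\Delta^2\sim4\log d$ for general selectors and $m\Delta^2\sim8\log d$ for separable ones.

\subsection{Consequences for MLR models}

Let $m=1$, $\Theta\subset\mathbb R$, and let the observations be real. The monotone likelihood ratio (MLR) property is understood here in the weak form
\begin{equation}\label{mlr}
f_j(x)f_i(y)\le f_i(x)f_j(y)\qquad\text{whenever }\theta_i<\theta_j,\ x\le y .
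\end{equation}
The {\it scan selector} assigns the $a$th smallest entry of the list to the $a$th smallest observation, with ties broken at random. It does not use the densities, and it needs no additional observations.

\begin{theorem}\label{th:mlr}
Under \eqref{mlr}, the Hamming risk of the scan selector is at most $4R(1)$, for any number of distinct values and any multiplicities.
\end{theorem}

The proof is given in the Appendix. For two values, \cite[Theorem 4]{BMNT} gives the factor $2$. Optimality of sorting for losses that are monotone under transpositions is classical \cite{Eat}, but the Hamming loss is not of this type when there are three or more values.

\section{Matching problems}\label{sec:matching}

We first consider the Gaussian model
\[
X_a=\eta_a+\sigma\xi_a,\qquad a=1,\dots,d,
\]
where $\theta_1,\dots,\theta_d\in\mathbb R^k$ are arbitrary known vectors and the $\xi_a$ are independent standard normal vectors. Write $R[\sigma]$ and $\Psi[\sigma]$ for the two risks. By sufficiency, averaging observations amounts to reducing $\sigma$.

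\begin{corollary}\label{cor:gauss}
Let $d,k$ and $\theta_1,\dots,\theta_d$ be arbitrary. For the Hamming loss and all $\gamma\in(0,1]$,
\[
\Psi[\sigma/\sqrt2]\le8R[\sigma],\qquad
\frac{\Psi[\sigma/\sqrt{1+\gamma}]}{d}\le19\Big(\frac{R[\sigma]}{d}\Big)^{\gamma/21}.
\]
For the squared Euclidean loss, $\Psi[\sigma/\sqrt2]\le32R[\sigma]$.
\end{corollary}

If the vectors are distinct, the best separable rule for the Hamming loss assigns to $X_a$ the nearest $\theta_i$. Thus, for every configuration of known features in every dimension, nearest neighbor matching attains the threshold of almost full recovery with the sharp constant. The last assertion compares the two oracles of compound estimation with no bound on the means or on the dimension.

For arbitrary distributions, Theorem \ref{th:pwr} yields an explicit criterion. Let $A_{ij}=\int\sqrt{dP_{\theta_i}dP_{\theta_j}}$ be the Hellinger affinity of one observation.

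\begin{proposition}\label{prop:hell}
Consider a sequence of lists with distinct entries, and the Hamming loss. If $\sum_{i\ne j}A_{ij}^{2m}\to0$, then $R(m)\to0$. If $p(m)\to0$, then $\sum_{i\ne j}A_{ij}^{4m}\to0$.
\end{proposition}

The first assertion is the usual union bound over cycles, cf.\ Shahi, Tuninetti and Devroye \cite{STD}, who study finite alphabets. The second shows that this bound loses at most a factor $2$ in the sample size, whatever the distributions are.

\section{Grouped variable selection with unequal signals}\label{sec:group}

Let $1\le s<d$, let $\theta_1,\dots,\theta_s$ differ from $\theta_0$, and let $\theta_{s+1}=\dots=\theta_d=\theta_0$. We only want to find the relevant variables, so we use the zero-one loss with $c(\theta)=\1(\theta\ne\theta_0)$. Each relevant variable may have its own distribution. An example is the Gaussian group model of \cite[Section 4]{BMNT}, where $\theta_0=0\in\mathbb R^k$. If $f_0$ denotes the density of $P_{\theta_0}^{\otimes m}$, the Neyman--Pearson lemma gives
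\[
\Psi(m)=\int\min\Big\{\sum_{j=1}^sf_j,\ (d-s)f_0\Big\}.
\]

\begin{proposition}\label{prop:group}
In this setting, for arbitrary distributions,
\[
\max\Big\{\frac{\Psi(2m)}8,\ \frac{\Psi(m)^2}{47s}\Big\}\le R(m)\le\Psi(m).
\]
In particular, alm's full recovery is possible if and only if $\Psi(m)/s\to0$.
\end{proposition}

The lower bounds of \cite{BMNT} concern the worst matrix with given column norms. Proposition \ref{prop:group} holds for each matrix separately and for every permutation equivariant selector, including those that exploit a common direction or a low rank of the relevant columns.

\appendix
\section{Proofs for Section \ref{sec:main}}

\noindent\textbf{Proof of Proposition \ref{prop:planted}.}
Let $\theta_i=i$, and define $u$ by $u^m=1/(2d)$. An observation from $P_i$ is a random subset of $\{1,\dots,d\}$ that contains $i$ and contains each other index independently with probability $u$. The likelihood of a sample is constant on the intersection of its sets and vanishes elsewhere.

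Choose any permutation with positive likelihood. A variable that receives a wrong value lies on a cycle of false memberships, of some length $n\ge2$. The expected number of such variables is at most $\sum_{n\ge2}d^nu^{mn}=1/2$.

A separable rule errs with posterior probability at least $1/2$ when the intersection contains two or more indices. With $m+l$ observations, this event has probability at least $1-e^{-w}\ge w/2$, where $w=(d-1)u^{m+l}\in[u^l/4,1/2]$. Hence $\Psi(m+l)/d\ge u^l/16$. \qed

\medskip

The proof of Theorem \ref{th:almost} uses two lemmas. In both, a selector and a level $r\ge0$ are fixed. Let $I$ be uniform, let $X\sim f_I$, and let $q_i(x)=f_i(x)/\sum_kf_k(x)$ be the posterior probabilities. In this Appendix, $J$ is drawn from $q(X)$, independently of $I$ given $X$.

\begin{lemma}\label{lem:decoy}
For $\tau>0$, let $\beta=\Pp(\{I,J\}\in\C_r,\ q_I(X)\le\tau)$. Then
\[
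\beta^2\le24\big(N(r)/d+\sqrt{2\tau}\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:decoy}.}
We turn some observations into decoys that claim a wrong entry of the list. An accurate selector exposes the decoys. On the other hand, they are close in entropy to a Poisson process, and Poisson decoys cannot be exposed.

{\it Step 1: marking.} On the space of marked points $z=(j,x)$, equipped with the product of the counting measure and $\mu$, define
\[
u_i(j,x)=\tfrac12f_i(x)q_j(x)\,\1\big(\{i,j\}\in\C_r,\ q_i(x)\le\tau\big),\qquad v=\sum_iu_i .
\]
Using $f_iq_j=f_jq_i$ we get
\begin{equation}\label{uv}
\sum_ju_i(j,x)\le\tfrac12f_i(x),\qquad v(j,x)\le\tfrac12f_j(x),\qquad u_i(j,x)\le\tfrac\tau2f_j(x).
\end{equation}
Let $\alpha_i$ be the total mass of $u_i$, let $t_j=\int v(j,\cdot)\le1/2$, and let $V$ be the total mass of $v$. Then $\sum_i\alpha_i=\sum_jt_j=V=d\beta/2$. We may assume that $\beta>0$. Terms with $\alpha_i=0$ or $v=0$ are omitted below.

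Independently for each $i$, given $Y_i=x$, assign a type to $i$ as follows.
\begin{itemize}
\item With probability $u_i(j,x)/f_i(x)$, it is a {\it decoy} and produces the marked point $(j,x)$.
\item With probability $v(i,x)/f_i(x)$, it is {\it genuine} and produces the marked point $(i,x)$.
\item Otherwise it is {\it idle}.
\end{itemize}
This is possible by \eqref{uv}. Let $D$ and $\Gamma$ be the sets of decoy and genuine indices. Let $\Xi$ be the unordered collection of decoy points, and set $\mathcal W=(D,\Gamma,(Y_i)_{i\notin D})$. Given $\mathcal W$, the collection $\Xi$ is formed by independent points with densities $u_i/\alpha_i$, $i\in D$.

{\it Step 2: exposing the decoys.} An observer receives $D$, $\Gamma$, the idle observations, and all the marked points in uniformly random order, without their types. The observer must guess the type of each marked point. Let $W$ be the number of wrong guesses.

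The observer holds all $d$ observations, and so can shuffle them and apply the selector. A point with mark $j$ is declared genuine if and only if the estimate $T$ attached to it satisfies $\rho(T,\theta_j)\le r$. A wrong guess at a genuine index $i$ implies $Z_i=1$. The same is true at a decoy $i$, because its mark is in conflict with $i$. Hence
\begin{equation}\label{WP}
\E W\le N(r).
\end{equation}

{\it Step 3: Poisson decoys.} Let $\Q$ be the law under which $\mathcal W$ keeps its distribution and $\Xi$ is an independent Poisson process with intensity $v$. The observer uses the same strategy, with arbitrary guesses if the number of observations is not $d$.

Call $j$ {\it contested} if $j\in\Gamma$ and $\Xi$ has exactly one point with mark $j$. Under $\Q$ these events are independent and have probabilities $t_j^2e^{-t_j}$. The two points with a contested mark $j$ are i.i.d.\ with density $v(j,\cdot)/t_j$. Thus, given all that the observer knows, the genuine point is either of the two with probability $1/2$, independently for different contested marks. Consequently,
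\begin{equation}\label{WQ}
\E_\Q e^{-W}\le\prod_j\Big(1-\frac{1-e^{-1}}2\,t_j^2e^{-t_j}\Big)\le\exp\Big(-\frac16\sum_jt_j^2\Big)\le e^{-d\beta^2/24}.
\end{equation}
Let $K$ be the Kullback--Leibler divergence of the true law of $(\mathcal W,\Xi)$ from its law under $\Q$. The Donsker--Varadhan inequality gives $-\E W\le K+\log\E_\Q e^{-W}$. Together with \eqref{WP} and \eqref{WQ}, this yields
\[
d\beta^2/24\le N(r)+K .
\]

{\it Step 4: the bound $K\le d\sqrt{2\tau}$.} We reveal the decoys in random order, as in Radhakrishnan's entropy proof of Br\'egman's theorem \cite{Rad}. Let $U_1,\dots,U_d$ be independent uniform variables on $[0,1]$. List $D$ as $i_1,\dots,i_n$ in decreasing order of $U_i$, and let $z_1,\dots,z_n$ be the corresponding marked points.

A Poisson process listed in random order has density $e^{-V}\prod_av(z_a)/n!$. Under the true law, the density of $z_a$ given $D$ and $(i_b,z_b)_{b<a}$ is
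\[
\frac1{n-a+1}\sum_{b\ge a}\frac{u_{i_b}}{\alpha_{i_b}} .
\]
We apply the chain rule for the divergence. By convexity, conditioning also on the past indices can only increase each term. The factors $n-a+1$ cancel $n!$, and we obtain
\[
K\le V+\E\sum_{a=1}^n\log\sum_{b\ge a}\frac{u_{i_b}(z_a)}{\alpha_{i_b}v(z_a)} .
\]
Condition on the event that $i$ is a decoy with marked point $z$ and $U_i=t$. Each $k\ne i$ then enters the inner sum with probability $\alpha_kt$. So this sum has conditional mean at most $t+w_i(z)$, where $w_i=u_i/(\alpha_iv)$. Since $\log(1+x)\le\sqrt x$,
\[
\int_0^1\log(t+w)\,dt=-1+\int_0^1\log(1+w/t)\,dt\le-1+2\sqrt w .
\]
Now use Jensen's inequality, the identity $\sum_i\alpha_i=V$, and the Cauchy--Schwarz inequality. With integrals taken over the marked points,
\[
K\le2\sum_i\int u_i\sqrt{w_i}\le2\Big(\sum_i\int\frac{u_i}{\alpha_i}\Big)^{1/2}\Big(\int\frac{\sum_iu_i^2}{v}\Big)^{1/2}\le2\sqrt d\,\sqrt{\tau d/2}=d\sqrt{2\tau}.
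\]
In the last inequality we used $\sum_iu_i^2/v\le\max_iu_i$ and \eqref{uv}. \qed

\begin{lemma}\label{lem:null}
Let the list be $s$-sparse with $s<d$, and let $f_0$ be the density corresponding to $\theta_0$. Let $F_r$ be the sum of $f_j$ over the set $\mathcal J=\{j\le s:\rho(\theta_j,\theta_0)>2\kappa r\}$. Then
\[
\int\min\{F_r,(d-s)f_0\}\le4N(r)+\sqrt{8sN(r)} .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:null}.}
Take the sets $G_i$ of Lemma \ref{lem:key}. By symmetry, they coincide for all $i>s$. Denote the common function $g_i$, $i>s$, by $g_0$, and set $\omega_j=\int\min\{g_j,(d-s)g_0\}$. Then
\[
\int\min\{F_r,(d-s)f_0\}\le\sum_{i=1}^d\int_{G_i^c}f_i+\sum_{j\in\mathcal J}\omega_j .
\]
Writing $\omega_j^2$ as a double integral, we find $\omega_j^2\le(d-s)S(g_0,g_j)=\sum_{i>s}S(g_i,g_j)$. Lemma \ref{lem:key} therefore bounds the first sum by $4N(r)$, and it bounds $\sum_{j\in\mathcal J}\omega_j^2$ by $8N(r)$. The Cauchy--Schwarz inequality completes the proof. \qed

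\medskip

\noindent\textbf{Proof of Theorem \ref{th:almost}.}
Since $\Psi\le s$, we may assume that $R(m)<s$. Fix $\bar R\in(R(m)/s,1)$ and a selector with maximal risk at most $s\bar R$. Set
\[
\gamma=l/m,\qquad r=\bar R^{1/21},\qquad\ve=\bar R^{20/21},\qquad\delta=\ve^{\gamma/20}=\bar R^{\gamma/21}.
\]
Markov's inequality gives $N(r)\le s\ve$. Split the data of one variable into $X$, the first $m$ observations, and $X'$, the last $l$.

{\it The case $s=d$.} We construct a rule $\widehat J(X,X')$ such that
\begin{equation}\label{dense}
\Pp(\{I,\widehat J\}\in\C_r)\le9\delta .
\end{equation}
Put $h=\ve^{9/10}$ and $\tau=\delta^8$, and define
\[
\lambda(x)=\sum_{i:\,q_i(x)\le\tau}q_i(x),\qquad H(x)=\{i:\ q_i(x)>\tau,\ e_i(x)\le h\}.
\]
Since $\ve\le\delta^4$, Lemma \ref{lem:decoy} gives $\beta^2\le24(1+\sqrt2)\delta^4$, so that $\beta\le9\delta^2$.

If $\lambda(X)>3\delta$, draw $\widehat J$ from $q(X)$ conditioned on $\{j:q_j(X)\le\tau\}$. Since $I$ and $J$ are exchangeable given $X$, this case contributes at most $\beta/(3\delta)\le3\delta$ to \eqref{dense}.

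If $\lambda(X)\le3\delta$, let $\widehat J$ maximize the likelihood of $X'$ over $H(X)$, with an arbitrary choice if $H(X)$ is empty. By Markov's inequality,
\[
\Pp\big(\lambda(X)\le3\delta,\ I\notin H(X)\big)\le3\delta+\ve/h\le4\delta .
\]
Let $i,j\in H(x)$ be in conflict. Multiplying \eqref{swap} by $\min\{f_i(y),f_j(y)\}$ and integrating over $y$ gives
\[
\int\min(f_i,f_j)\le e_i(x)+e_j(x)\le2h .
\]
By the Cauchy--Schwarz inequality, $\int\sqrt{f_if_j}\le(4h)^{1/2}$. The Hellinger affinity is multiplicative, so for $l$ observations it is at most $(4h)^{\gamma/2}\le2\delta^9$. This bounds the probability that $j$ has likelihood at least that of $i$, when $X'$ is generated by $i$. As $|H(x)|\le\delta^{-8}$, the remaining contribution to \eqref{dense} is at most $2\delta$.

This proves \eqref{dense}, and hence $\Psi(m+l)/d\le2\kappa r+9\delta$.

{\it The case $s<d$.} Our selector defines one for the list $\theta_1,\dots,\theta_s$: simulate the $d-s$ missing variables and insert them at random places. Therefore there is a rule $\widehat J$ satisfying \eqref{dense} with $I$ uniform on $\{1,\dots,s\}$.

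Let $F=\sum_{j\le s}f_j$ and $b=\ve^{1/4}\le\delta$. Output $\theta_0$ if $(d-s)f_0(X)>bF(X)$, and output $\theta_{\widehat J}$ otherwise. The entries $i>s$ have total risk at most
\[
\int(d-s)f_0\,\1\{(d-s)f_0\le bF\}\le bs .
\]
For an entry $j\le s$, the loss is at most $2\kappa r$ unless the output is in conflict with $\theta_j$. The expected number of conflicts with $\theta_{\widehat J}$ is at most $9\delta s$. By Lemma \ref{lem:null}, the expected number of conflicts with the output $\theta_0$ is
\[
\int F_r\,\1\{(d-s)f_0>bF\}\le\frac1b\int\min\{F_r,(d-s)f_0\}\le\frac{7s\sqrt\ve}b=7bs .
\]
In both cases, since $r\le\delta$, we have $\Psi(m+l)/s\le2\kappa r+17\delta\le19\kappa\delta$. It remains to let $\bar R$ decrease to $R(m)/s$. \qed

\medskip

\noindent\textbf{Proof of Theorem \ref{th:mlr}.}
The scan selector has constant risk, so we may work under the uniform prior on rearrangements. Number the variables in increasing order of their observations.

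Fix a value $c$ that occurs $n$ times in the list, and let $L$ be the number of smaller entries. Put $S_c=\{a:\eta_a=c\}$. The scan selector assigns $c$ to the block $B_c=\{L+1,\dots,L+n\}$. Let $S_c^+$ consist of the $n$ largest elements of $\{a:\eta_a\le c\}$, and let $S_c^-$ consist of the $n$ smallest elements of $\{a:\eta_a\ge c\}$. No $a\le L$ belongs to $S_c^+$, and no $a>L+n$ belongs to $S_c^-$. Hence
\begin{equation}\label{blocks}
|S_c\setminus B_c|\le|S_c\setminus S_c^+|+|S_c\setminus S_c^-| .
\end{equation}

Condition on the data and on the set $M=\{a:\eta_a\le c\}$, and let $\pi_a$ be the conditional probability that $a\in S_c$. Take $a<b$ in $M$. If $\eta_a=c>\eta_b$, exchanging the two values preserves $M$ and, by \eqref{mlr}, does not decrease the likelihood. Thus $\pi_a\le\pi_b$. Since $\sum_{a\in M}\pi_a=n$,
\[
\sum_{a\in M\setminus S_c^+}\pi_a=\sum_{a\in S_c^+}(1-\pi_a).
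\]
By monotonicity, either $\pi_a\le1/2$ throughout the left sum, or $\pi_a\ge1/2$ throughout the right sum. This is the dichotomy used in \cite[Proposition 6]{BMNT}. So the common value is at most $\sum_{a\in M}\min(\pi_a,1-\pi_a)$, which is the conditional Bayes risk of estimating $S_c$.

Consequently, for any selector and $\widehat S_c=\{a:\widehat\eta_a=c\}$, we have $\E|S_c\setminus S_c^+|\le\E|S_c\triangle\widehat S_c|$. The same bound holds for $S_c^-$. Sum \eqref{blocks} over $c$. The left side becomes the Hamming loss of the scan selector, and $\sum_c|S_c\triangle\widehat S_c|$ is at most twice the Hamming loss of $\widehat\eta$. This gives the factor $4$. \qed

\section{Proofs for Sections \ref{sec:matching} and \ref{sec:group}}

\noindent\textbf{Proof of Corollary \ref{cor:gauss}.}
One observation at noise level $\sigma$ is equivalent to $m$ observations at level $\sigma\sqrt m$. Then $m+l$ such observations are equivalent to one at level $\sigma/\sqrt{1+l/m}$. Theorems \ref{th:main} and \ref{th:almost} give the Hamming bounds for rational $\gamma$. Since $\Psi[\sigma]$ is non-decreasing in $\sigma$, the general case follows by approximating $\gamma$ from below.

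For the squared loss, $\kappa=2$, and a draw from the posterior has twice the risk of the posterior mean. Theorem \ref{th:main} then reads $2\Psi[\sigma/\sqrt2]\le64R[\sigma]$. \qed

\medskip

\noindent\textbf{Proof of Proposition \ref{prop:hell}.}
Let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries $A_{ij}^m$. Let $b$ be its Frobenius norm. Each non-trivial cycle by which the maximum likelihood permutation differs from the true one has likelihood ratio at least $1$. For a given cycle, this has probability at most the product of the entries of $B$ along it. Hence, for $b<1$,
\[
R(m)\le\sum_{n\ge2}{\rm Tr}(B^n)\le\frac{b^2}{1-b}.
\]

Conversely, if $p(m)\to0$ then $\Psi(2m)\to0$ by Theorem \ref{th:pwr}. Let $Q_i=P_{\theta_i}^{\otimes2m}$, and let $D_1,\dots,D_d$ be the decision regions of the best separable rule. Put $\ve_i=Q_i(D_i^c)$, so that $\sum_i\ve_i=\Psi(2m)$. Applying the Cauchy--Schwarz inequality on $D_i$, on $D_j$ and on the rest of the space gives
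\[
A_{ij}^{2m}\le\sqrt{Q_j(D_i)}+\sqrt{Q_i(D_j)}+\sqrt{\ve_i\ve_j}.
\]
Squaring and summing, we get $\sum_{i\ne j}A_{ij}^{4m}\le6\Psi(2m)+3\Psi(2m)^2\to0$. \qed

\medskip

\noindent\textbf{Proof of Proposition \ref{prop:group}.}
The bound $\Psi(2m)/8\le R(m)$ is part of Theorem \ref{th:main}. Lemma \ref{lem:null} with $r=0$ gives $\Psi(m)\le4R(m)+\sqrt{8sR(m)}$. Since $R(m)\le s$, it follows that
\[
\Psi(m)^2\le(4+\sqrt8)^2sR(m)\le47sR(m). \tag*{\qed}
\]

\end{document}
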